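# Horizon-free funding-liquidity spreads and the expectations hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fontana, Pavarana and Runggaldier derive the funding-liquidity spread of a market with roll-over risk from the optimal portfolio of a power-utility investor with a fixed horizon. We study the limits of this construction in time-homogeneous factor models with a smooth value function. Under a martingale condition, which holds if the short rate and the market price of risk are bounded, the continuously compounded term rate for that horizon is at least the relative risk aversion times the yield of the corresponding traded bond. We then ask whether a non-constant spread can be independent of the horizon, when the factors are nondegenerate and spanned by the traded assets. This is impossible with one factor. It is also impossible for exponential-affine or exponential-quadratic value functions in which shocks fade at long maturities. We construct an explicit ergodic two-factor model, with bounded positive rates, in which it does happen. The construction also gives an arbitrage-free ergodic two-factor model, with a bounded, positive, mean-reverting short rate, in which the unbiased expectations hypothesis holds exactly.

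## 1. Introduction

A borrower who refinances a loan overnight may have to pay a funding-liquidity spread $\varphi$ on top of the risk-free rate. In the roll-over risk approach of [BMSS23], this one process accounts for the liquidity component of term rates of all maturities. Fontana, Pavarana and Runggaldier [FPR23] develop the approach under the real-world probability and propose a way to make $\varphi$ endogenous. They consider an investor with relative risk aversion $R>1$ and horizon $T$, and require the marginal utility of optimal wealth to deflate the borrowing account. This determines $\varphi$ on $[0,T]$, see [FPR23, Proposition 4.3].

Two questions arise. First, how small can the resulting term premia be? Second, can the horizon be removed? The term structure model needs a single process $\varphi$ for all maturities, whereas the construction gives one process for each $T$. We call the spread *horizon-free* if these processes coincide, so that it depends only on the market and on $R$. We study both questions in time-homogeneous factor models with a smooth value function.

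Our first result is a lower bound (Theorem 2.3). Under a martingale condition, and provided that the bond with maturity $T$ is traded, the term rate $L(t,T)$ and the simple risk-free rate $F(t,T)$ satisfy
$$
1+(T-t)L(t,T)\ \ge\ \bigl(1+(T-t)F(t,T)\bigr)^R .
$$
The market may be incomplete, and the bound is sharp.

Our second result concerns nondegenerate factors spanned by the traded assets. In this class, the least number of factors that can carry a non-constant horizon-free spread is two. Theorem 3.4 excludes one-factor models and, in every dimension, exponential-affine and exponential-quadratic models in which shocks fade at long maturities. Theorem 4.3 provides, for each $R>1$, an ergodic two-factor example with bounded positive rates, exponentially fading shocks and closed-form spot spreads. Such an example must depend on $R$: if one market is horizon-free for four risk aversions, then its short rate and maximal Sharpe ratio are constant (Theorem 3.5).

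Our last result rests on the observation that the horizon-free condition has the same form as the no-arbitrage condition for the expectations hypothesis. Cox, Ingersoll and Ross [CIR81] argued that, of the traditional versions of this hypothesis, only the local one can hold with random rates. McCulloch [McC93] gave a Gaussian counterexample, which is not finite-dimensional Markov. The closest earlier work is that of Fisher and Gilles [FG98], who characterize the hypothesis and construct finite-dimensional Markov examples. Their building block is a vector that goes round a circle at constant speed as maturity grows, and so produces undamped oscillations. In Theorem 4.5, the unbiased hypothesis holds with two ergodic factors, and forecasts of the short rate converge exponentially fast to a constant. We are not aware of an earlier finite-factor example with these properties. The market price of risk in this example is square-integrable on finite horizons, but unbounded.

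Section 2 recalls the endogenous spread and proves the lower bound. Section 3 characterizes horizon-free spreads and derives the obstructions. Section 4 contains the examples.

## 2. The endogenous spread and a lower bound on term rates

We describe the market in Section 2.1 and the construction of [FPR23, Section 4] in Section 2.2. In Section 2.3, we relate the resulting spot spread to the investor's value function.

### 2.1. Setting

Let $(\mathcal F_t)$ be the augmented filtration of a $d$-dimensional Brownian motion $W$, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. We denote by $\mathcal E(\xi)$ the stochastic exponential of $\int\xi^\top dW$. The factor process solves
$$
dX_t=f(X_t)\,dt+g(X_t)\,dW_t \tag{2.1}
$$
and never leaves an open connected set $D\subseteq\mathbb R^n$. Its generator is denoted by $\mathcal L$.

The short rate is $r(X_t)$. There are $m\le d$ risky assets, with expected returns $\mu(X_t)$ and volatility matrix $\sigma(X_t)$ of rank $m$. All coefficients are smooth functions on $D$. With $\sigma^+$ the pseudoinverse, let $\theta=\sigma^+(\mu-r\mathbf 1)$ be the market price of risk and let $\Pi=\sigma^+\sigma$. Thus $\Pi$ is an orthogonal projection and $\Pi\theta=\theta$.

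A *portfolio* is a strictly positive process satisfying
$$
dV_t/V_t=(r_t+\kappa_t^\top\theta_t)\,dt+\kappa_t^\top dW_t ,
$$
where $\kappa=\Pi\kappa$ is predictable and pathwise locally square-integrable. The growth-optimal portfolio $V^*$ has $\kappa=\theta$ and $V^*_0=1$. For every portfolio, $V/V^*=V_0\,\mathcal E(\kappa-\theta)$ is a supermartingale.

Given a spread $\varphi$, let $\tilde S^0_t=\exp\int_0^t(r_s+\varphi_s)ds$. As in [FPR23, Section 2], the spot spread $S(\cdot,T)$ is a nonnegative process with $S(T,T)=1$ such that $S(\cdot,T)\tilde S^0/V^*$ is a local martingale. Hence
$$
S(t,T)\ \ge\ \frac{V_t^*}{\tilde S^0_t}\,E_t\biggl[\frac{\tilde S^0_T}{V^*_T}\biggr], \tag{2.2}
$$
and the right-hand side is called the *fair* spot spread. With $P(t,T)$ the zero-coupon bond price, the two simple rates are given by
$$
1+(T-t)L(t,T)=\frac{S(t,T)}{P(t,T)},\qquad 1+(T-t)F(t,T)=\frac1{P(t,T)}. \tag{2.3}
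$$

We shall use the following standard *martingale criterion*. Let $\xi(t,x)$ be smooth, and suppose that the solution of (2.1) with drift $f+g\xi$ stays in $D$ on $[0,T]$. Then $\mathcal E(\xi(\cdot,X))$ is a martingale on $[0,T]$. Indeed, let $\tau_N$ be the exit times from a compact exhaustion of $D$. By Girsanov's theorem, $E[\mathcal E(\xi)_T\mathbf 1_{\{\tau_N>T\}}]$ is the probability of $\{\tau_N>T\}$ for the modified equation, and this tends to one.

### 2.2. The endogenous spread

Fix $\gamma<0$ and put $R=1-\gamma>1$. The investor minimizes $E[V_T^\gamma]$. For a smooth function $h(\tau,x)$, write $\beta=g^\top\nabla_xh$. By Itô's formula, the relative drift of $V_t^\gamma e^{-h(T-t,X_t)}$ is
$$
\partial_\tau h-\mathcal Lh+\tfrac12\|\beta\|^2+(R-1)\Bigl(\tfrac R2\|\kappa\|^2-\kappa^\top(\theta-\beta)-r\Bigr).
$$
It is minimized by $\hat\kappa=(\theta-\Pi\beta)/R$, which leads to the Bellman equation
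$$
\partial_\tau h=\mathcal Lh-\frac12\|\beta\|^2+(R-1)\Bigl(r+\frac{\|\theta-\Pi\beta\|^2}{2R}\Bigr),\qquad h(0,\cdot)=0. \tag{2.4}
$$
As in [FPR23], which relies on [Nag03] for this point, we consider markets where this equation solves the investment problem.

**Assumption 2.1.** Equation (2.4) has a solution $h\in C^\infty([0,\infty)\times D)$ such that, for all $t\le T$ and all portfolios $V$,
$$
e^{-h(T-t,X_t)}\le E_t[(V_T/V_t)^\gamma]. \tag{2.5}
$$
Equality holds for the portfolio $\hat V$ with $\hat V_0=1$ and volatility $\hat\kappa(T-t,X_t)$.

The left-hand side of (2.5) is known as the opportunity process, see [Nut10]. The assumption will be verified in our example.

The *endogenous spread* $\varphi^T$ is defined by requiring $\hat V^{-R}\tilde S^0$ to be a local martingale on $[0,T]$. By Itô's formula, this means
$$
\varphi^T=(R-1)r+R\hat\kappa^\top\theta-\tfrac12R(R+1)\|\hat\kappa\|^2 .
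$$
Substituting $\hat\kappa$ gives $\varphi^T_t=\Phi(T-t,X_t)$, where
$$
\Phi=a+\frac{2\theta^\top\beta-(R+1)\|\Pi\beta\|^2}{2R},\qquad a:=(R-1)\Bigl(r+\frac{\|\theta\|^2}{2R}\Bigr). \tag{2.6}
$$

**Remark 2.2** (Comparison with [FPR23]). In the notation of [FPR23], $\beta=-\gamma g^\top\Xi$. Formula (2.6) is that of [FPR23, Proposition 4.3], except that we retain the projection $\Pi$, which appears there only in the wealth dynamics. The two formulas agree in the setting of Sections 3 and 4.

### 2.3. The lower bound

For fixed $T$, write $\beta_t=\beta(T-t,X_t)$ and $M=\mathcal E(\beta-\theta)$.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds, that $\varphi=\varphi^T$, and that $M$ is a martingale on $[0,T]$. The last condition is satisfied if $r$ and $\theta$ are bounded. Then*
$$
S(t,T)\ge e^{h(T-t,X_t)},\qquad t\in[0,T], \tag{2.7}
$$
*with equality if the spot spread is fair and $\Pi\beta=\beta$. If moreover $P(\cdot,T)$ is a portfolio, then*
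$$
1+(T-t)L(t,T)\ \ge\ \bigl(1+(T-t)F(t,T)\bigr)^R. \tag{2.8}
$$

*Proof.* Equations (2.4) and (2.6) give
$$
\partial_\tau h-\mathcal Lh-\Phi=\|\Pi\beta\|^2-\tfrac12\|\beta\|^2-\theta^\top\beta .
$$
Hence $h(T-t,X_t)+\log(\tilde S^0_t/V^*_t)$ has volatility $\beta-\theta$ and drift $\|\beta-\Pi\beta\|^2-\frac12\|\beta-\theta\|^2$. Equivalently,
$$
e^{h(T-t,X_t)}\frac{\tilde S^0_t}{V^*_t}=e^{h(T,X_0)}M_t\exp\int_0^t\|\beta_s-\Pi_s\beta_s\|^2ds. \tag{2.9}
$$
The fair spot spread therefore equals
$$
e^{h(T-t,X_t)}\,E_t\biggl[\frac{M_T}{M_t}\exp\int_t^T\|\beta_s-\Pi_s\beta_s\|^2ds\biggr].
$$
Together with (2.2), this proves (2.7) and the statement on equality. Taking $V=P(\cdot,T)$ in (2.5) gives $e^{h(T-t,X_t)}\ge P(t,T)^{1-R}$, and (2.8) follows from (2.3).

Suppose now that $r$ and $\theta$ are bounded. By Jensen's inequality, used twice, and the supermartingale property of $\hat V/V^*$,
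$$
\frac{h(T-t,X_t)}{R-1}\le E_t\Bigl[\log\frac{\hat V_T}{\hat V_t}\Bigr]\le E_t\Bigl[\log\frac{V^*_T}{V^*_t}\Bigr]\le(T-t)\sup_D\bigl(r+\tfrac12\|\theta\|^2\bigr).
$$
Completing the square in (2.6) shows that $\Phi$ is bounded above. Then (2.9) gives $M\le C\,\mathcal E(-\theta)$ for a constant $C$. Since $\mathcal E(-\theta)$ is a martingale, so is $M$. $\square$

**Remark 2.4** (Scope of the bound). Equality holds in (2.8) when $r$ is constant, $\theta=0$ and prices are fair. By the martingale criterion, $M$ is also a martingale if $D=\mathbb R^n$, $g$ is bounded, and $f,\theta,\beta$ grow at most linearly in $x$, uniformly for $\tau\le T$. This covers linear-quadratic Gaussian models. As an illustration, a continuously compounded risk-free yield of $4\%$ and a term rate of $4.2\%$ for the investor's horizon force $R\le1.05$.

## 3. Obstructions to horizon-free spreads

In Section 3.1, we translate independence of the horizon into a pointwise constraint on $h$. In Section 3.2, we show that this constraint rules out several standard model classes.

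### 3.1. A characterization

**Definition 3.1.** The endogenous spread is *horizon-free* if $\Phi(\tau,x)$ does not depend on $\tau$.

Since $\beta(0,\cdot)=0$, a horizon-free spread is necessarily given by the function $\varphi=a$.

**Assumption 3.2.** The factors are nondegenerate and spanned: on $D$, the matrix $gg^\top$ is invertible and $\Pi g^\top=g^\top$.

Spanning holds in every complete market. Some condition of this kind is needed for the obstructions below: if $\Pi g^\top=0$, then no asset is correlated with the factors and $\Phi=a$ trivially.

For a smooth function $v$ on $D$, set
$$
\Theta v=(g\theta)^\top\nabla v,\qquad \Gamma(v)=\|g^\top\nabla v\|^2 .
$$

**Proposition 3.3.** *Suppose that Assumption 3.2 holds.*

*(i) Under Assumption 2.1, the spread is horizon-free if and only if*
$$
2\,\Theta h=(R+1)\,\Gamma(h)\quad\text{on }[0,\infty)\times D. \tag{3.1}
$$
*In this case,*
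$$
\partial_\tau h=\mathcal Lh-\tfrac R2\,\Gamma(h)+a,\qquad h(0,\cdot)=0. \tag{3.2}
$$

*(ii) Conversely, let $h$ be a smooth solution of (3.1)–(3.2), and suppose that $\theta$ and $g^\top\nabla_xh$ are bounded. Then Assumption 2.1 holds, the spread is horizon-free, and the fair spot spreads satisfy, for all $t\le T$,*
$$
S(t,T)=e^{h(T-t,X_t)}=E_t\Bigl[e^{-R\int_t^T\varphi_sds}\Bigr]^{-1/R}. \tag{3.3}
$$

*Proof.* Since $\Pi\beta=\beta$, the equivalence in (i) follows from (2.6). Equation (2.4) becomes
$$
\partial_\tau h=\mathcal Lh-\frac{R-1}{R}\,\Theta h-\frac1{2R}\,\Gamma(h)+a ,
$$
which is equivalent to (3.2) whenever (3.1) holds. This proves (i) and shows that the function in (ii) solves (2.4).

In case (ii), the process $N_t=\hat V_t^\gamma e^{-h(T-t,X_t)}$ has zero drift and bounded relative volatility $\gamma\hat\kappa-\beta=\hat\kappa-\theta$. Thus $N=N_0\hat V/V^*$ is a martingale, and $\hat V_T^{\gamma-1}=N_0/V_T^*$. Let $V$ be any portfolio, rescaled on $[t,T]$ so that $V_t=\hat V_t$. By convexity,
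$$
V_T^\gamma\ge \hat V_T^\gamma+\gamma N_0\,(V_T-\hat V_T)/V^*_T .
$$
We have $E_t[(V_T-\hat V_T)/V_T^*]\le0$ and $\gamma<0$. Hence $E_t[V_T^\gamma]\ge N_t$, with equality for $V=\hat V$. This is Assumption 2.1.

The first equality in (3.3) follows from Theorem 2.3, since $\beta-\theta$ is bounded. By (3.2), the process $\exp\bigl(-Rh(T-t,X_t)-R\int_0^t\varphi_sds\bigr)$ is a multiple of the martingale $\mathcal E(-R\beta)$. This gives the second equality. $\square$

Condition (3.1) says that the curve $\tau\mapsto\beta(\tau,x)$ lies on the sphere through the origin with centre $\theta(x)/(R+1)$. A constraint of this form underlies the examples of [McC93, FG98]. Correspondingly, (3.3) is an expectations hypothesis for spot spreads, which it expresses as real-world power means of the rolled-over spread.

### 3.2. Impossibility results

In view of (3.3), $\partial_\tau h$ plays the role of an instantaneous forward spread. We say that *shocks fade at long maturities* if
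$$
\lim_{\tau\to\infty}\bigl(\partial_\tau h(\tau,x)-\partial_\tau h(\tau,y)\bigr)=0\qquad\text{for all }x,y\in D. \tag{3.4}
$$

**Theorem 3.4.** *Suppose that Assumptions 2.1 and 3.2 hold and that the spread $\varphi$ is horizon-free.*

*(i) If $n=1$, then $\varphi$ is constant.*

*(ii) If the functions $h(\tau,\cdot)$, $\tau\ge0$, span a finite-dimensional space and (3.4) holds, then $\varphi$ is constant.*

*(iii) For every non-empty open set $O$ with compact closure in $D$, the minimum and the maximum of $\varphi$ over $\overline O$ are attained on $\partial O$.*

Part (i) is the classical one-factor obstruction to the expectations hypothesis, transposed to spreads. Part (ii) applies whenever $h$ is affine or quadratic in $x$. By part (iii), $\varphi$ has no strict local extremum and cannot tend to $+\infty$ as $x$ leaves the compact subsets of $D$.

*Proof.* By (3.1), equation (3.2) is linear:
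$$
\partial_\tau h=\mathcal Mh+\varphi,\qquad \mathcal M:=\mathcal L-\frac R{R+1}\,\Theta. \tag{3.5}
$$

(i) For fixed $x$, condition (3.1) is a quadratic equation for $\partial_xh(\tau,x)$. Its coefficients do not depend on $\tau$, and the leading one is nonzero. The continuous function $\tau\mapsto\partial_xh(\tau,x)$ therefore takes at most two values. It starts at zero, so it vanishes identically. Hence $\varphi=\partial_\tau h(0,\cdot)$ is constant.

(ii) Let $\mathcal H$ be the span. Being finite-dimensional, it is closed under pointwise limits. It thus contains every $\partial_\tau h(\tau,\cdot)$, and in particular $\varphi$. By (3.5), $\mathcal M$ maps $\mathcal H$ into itself, and
$$
h(\tau,\cdot)=\int_0^\tau e^{s\mathcal M}\varphi\,ds ,
$$
where $e^{s\mathcal M}$ is a matrix exponential on $\mathcal H$. This formula extends $h$ analytically to all $\tau\in\mathbb R$, and (3.1) extends with it. By the Cauchy–Schwarz inequality,
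$$
\|g(x)^\top\nabla_xh(\tau,x)\|\le\frac{2\|\theta(x)\|}{R+1}\qquad\text{for all }\tau\in\mathbb R .
$$
Since $gg^\top$ is invertible, integration along a path from $y$ to $x$ shows that $\delta(\tau)=h(\tau,x)-h(\tau,y)$ is bounded on $\mathbb R$. An exponential polynomial that is bounded on $\mathbb R$ is a finite sum $\sum_jc_je^{i\omega_j\tau}$ with real $\omega_j$. So $\delta'$ is almost periodic. It tends to zero by (3.4), and therefore vanishes identically. At $\tau=0$, this gives $\varphi(x)=\varphi(y)$.

(iii) At $\tau=0$, we have $h=0$, $\partial_\tau h=\varphi$ and $\partial^2_\tau h=\mathcal M\varphi$. Differentiating (3.1) once at $\tau=0$ gives $\Theta\varphi=0$, so that $\mathcal M\varphi=\mathcal L\varphi$. Differentiating twice then gives
$$
\Theta\mathcal L\varphi=(R+1)\,\Gamma(\varphi). \tag{3.6}
$$
Suppose that $\min_{\overline O}\varphi<\min_{\partial O}\varphi$. By Sard's theorem, $\varphi$ has a regular value $c$ strictly between these two numbers. The set $K=\{x\in\overline O:\varphi(x)=c\}$ is compact and contained in $O$. It is non-empty, as one sees by following a segment from a minimum point to $\partial O$.

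Since $\Theta\varphi=0$, the flow of the vector field $g\theta$ preserves $K$. Consequently, $\Theta\mathcal L\varphi=0$ at a maximum point of $\mathcal L\varphi$ on $K$. This contradicts (3.6), because $\Gamma(\varphi)>0$ on $K$. The argument for the maximum is the same. $\square$

Identity (3.6) also limits the number of investors for whom one market can be horizon-free.

**Theorem 3.5.** *Suppose that Assumption 3.2 holds. If Assumption 2.1 holds and the spread is horizon-free for four distinct values of $R>1$, then $r$ and $\|\theta\|$ are constant.*

*Proof.* Put $\psi=\|\theta\|^2/2$ and fix $x\in D$. Insert $\varphi=(R-1)(r+\psi/R)$ in (3.6) and multiply by $R^2/(R-1)$. The four values $R_1,\dots,R_4$ are then roots of the polynomial
$$
\Psi(R)=(R^2-1)\,\Gamma(Rr+\psi)(x)-R^2\,\Theta\mathcal Lr(x)-R\,\Theta\mathcal L\psi(x).
$$
Its degree is at most four and its coefficient of $R^4$ is $\Gamma(r)(x)$. Hence $\Psi(R)=\Gamma(r)(x)\prod_i(R-R_i)$. At $R=0$, this reads
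$$
-\Gamma(\psi)(x)=\Gamma(r)(x)\,R_1R_2R_3R_4 .
$$
The left-hand side is nonpositive and the right-hand side is nonnegative, so both vanish. Thus $\nabla r=\nabla\psi=0$ on $D$. $\square$

## 4. An ergodic two-factor model

By Theorem 3.4, a non-constant example with fading shocks needs at least two factors, and its curves must span an infinite-dimensional space. We construct the factor process in Section 4.1, and apply it to spreads in Section 4.2 and to bond prices in Section 4.3.

### 4.1. The factor process

Let $D=\{x\in\mathbb R^2:\|x\|<1,\ x_2>0\}$, $p=(2,0)$ and $\lambda>0$. Define
$$
H(x)=\operatorname{arsinh}\frac{2-x_1}{x_2},\qquad \rho(x)=\frac{2\lambda}{\|x-p\|},\qquad G(\tau,x)=H(e^{-\lambda\tau}x)-H(x).
$$
The function $\rho$ is Lipschitz on $D$, and $0<\rho<2\lambda$.

For $\nu\in\mathbb R$ and a smooth function $\varsigma:D\to(0,\infty)$, consider (2.1) with $d=2$ and
$$
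f(x)=-\lambda x+\varsigma(x)^2\,\nabla\bigl(\tfrac12\log x_2-\nu H(x)\bigr),\qquad g(x)=\varsigma(x)I_2 . \tag{4.1}
$$
With $\mathcal Av=\Delta v+x_2^{-1}\partial_2v$, the generator is
$$
\mathcal L_\nu v=-\lambda x^\top\nabla v+\varsigma^2\bigl(\tfrac12\mathcal Av-\nu\,\nabla H^\top\nabla v\bigr).
$$

**Lemma 4.1.** *For every $\nu$ and $\varsigma$, it holds that $\|\nabla H\|=1/x_2$ and*
$$
\|\nabla_xG\|^2=-2\,\nabla H^\top\nabla_xG, \tag{4.2}
$$
$$
\partial_\tau G=\rho(e^{-\lambda\tau}x)=\mathcal L_\nu G-\frac\nu2\,\varsigma^2\|\nabla_xG\|^2+\rho(x). \tag{4.3}
$$
*In particular, $0\le G\le2\lambda\tau$ and $\|\nabla_xG\|\le2/x_2$.*

*Proof.* For $s\ge2$, let $H_s(x)=\operatorname{arsinh}((s-x_1)/x_2)$ and $\ell=\|x-(s,0)\|$. Then
$$
x_2\nabla H_s=-\frac1\ell\,(x_2,\ s-x_1)^\top .
$$
This is a unit vector field. Its divergence is
$$
\frac{x_2(x_1-s)}{\ell^3}+\frac{(s-x_1)x_2}{\ell^3}=0 .
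$$
Hence $\|\nabla H_s\|=1/x_2$ and $\mathcal AH_s=0$ for every $s$.

Now $H=H_2$ and $G(\tau,\cdot)=H_{2e^{\lambda\tau}}-H_2$. Therefore $\mathcal AG=0$ and $\|\nabla_xG+\nabla H\|=\|\nabla H\|$, which is (4.2).

The formula for the gradient also gives $-\lambda x^\top\nabla H=\rho$. It follows that
$$
\partial_\tau G=\rho(e^{-\lambda\tau}x)=-\lambda x^\top\nabla_xG+\rho(x).
$$
By $\mathcal AG=0$ and (4.2), we have $\mathcal L_\nu G=-\lambda x^\top\nabla_xG+\frac\nu2\varsigma^2\|\nabla_xG\|^2$. This proves (4.3). $\square$

The two identities for $H_s$ are known. They say that, for independent Brownian motions $B$ and $B'$, the process $H_s(\int_0^\cdot e^{B}dB',e^B)$ is a Brownian motion. This is the mechanism in the proof of Bougerol's identity in [ADY97], see also [Vak12]. We use it for all $s$ at once, with $s$ encoding maturity.

The volatility $\varsigma$ is still free, and we choose it to make the factors recurrent. We call $X$ *ergodic* if it has a unique invariant probability, to which the law of $X_t$ converges weakly from every starting point. Put
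$$
w=1-\|x\|^2,\qquad u=1-\log x_2 ,
$$
so that $0<w<1$, $u>1$ and $x_2u\le1$ on $D$.

**Lemma 4.2.** *Let $\alpha>0$. The diffusion (4.1) stays in $D$ and is ergodic in each of the following cases:*

*(a) $\varsigma=\alpha x_2w$ and $\nu\alpha^2\ge16\lambda$;*

*(b) $\varsigma=\alpha x_2wu$ and $\nu\ge0$.*

*Proof.* We use Khasminskii's criterion [Kha12, Chapters 3 and 4]. A diffusion on $\mathbb R^n$ with smooth coefficients and invertible diffusion matrix is non-explosive and ergodic if there is a smooth $U\ge0$, with compact sublevel sets, such that $\mathcal LU\le-\varepsilon<0$ outside a compact set. The criterion applies to $D$, which is diffeomorphic to $\mathbb R^2$.

Let $\chi=(2-x_1)/\|x-p\|$, which is at least $1/2$ on $D$. Direct computation gives
$$
\mathcal L_\nu u=\lambda-\nu\chi\,\frac{\varsigma^2}{x_2^2},\qquad
\mathcal L_\nu w=2\lambda(1-w)-\varsigma^2\Bigl(3+\frac{4\nu}{\|x-p\|}\Bigr). \tag{4.4}
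$$
Since $\nu\ge0$, $\|x-p\|>1$ and $\|\nabla w\|^2=4(1-w)$, we obtain
$$
\mathcal L_\nu(-\log w)=-\frac{\mathcal L_\nu w}{w}+\frac{2\varsigma^2(1-w)}{w^2}\le-2\lambda\,\frac{1-w}w+(3+4\nu)\frac{\varsigma^2}{w^2}.
$$

In case (a), take $U=u-\log w$. Then $\mathcal L_\nu U\le b(x_2)-q(w)$, where
$$
b=(3+4\nu)\alpha^2x_2^2,\qquad q=8\lambda w^2+2\lambda\,\frac{1-w}{w}-\lambda .
$$
Considering $w\ge1/2$ and $w\le1/2$ separately shows that $q\ge\lambda$.

In case (b), take $U=\log u-\log w$. Here $\mathcal L_\nu\log u=u^{-1}\mathcal L_\nu u-\frac12\alpha^2w^2$, so the same inequality holds with
$$
b=\frac\lambda u+(3+4\nu)\alpha^2x_2^2u^2,\qquad q=\frac12\alpha^2w^2+2\lambda\,\frac{1-w}w .
$$

In both cases, $U\ge0$ has compact sublevel sets in $D$. Moreover, $b$ is bounded, $b(0+)=0$, $\inf q>0$ and $q(0+)=\infty$. For small $\delta>0$, it follows that $\mathcal L_\nu U\le-\frac12\inf q$ outside the compact set $\{x_2\ge\delta,\ w\ge\delta\}$. $\square$

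### 4.2. A horizon-free spread

**Theorem 4.3.** *Let $R>1$, $c>0$ and $\lambda>0$. Choose $\alpha>0$ and $\varphi_0$ such that*
$$
Rc\,\alpha^2\ge16\lambda,\qquad \varphi_0\ge\frac{R-1}{2R}(R+1)^2c^2\alpha^2 .
$$
*Let $X$ be the diffusion (4.1) with $\nu=Rc$ and $\varsigma=\alpha x_2w$. Consider the complete market with $\sigma=I_2$ and $\mu=r\mathbf 1+\theta$, where*
$$
\theta=-(R+1)c\,\varsigma\,\nabla H,\qquad r=\frac{\varphi_0+c\rho}{R-1}-\frac{\|\theta\|^2}{2R}. \tag{4.5}
$$
*Then $X$ is ergodic, $\theta$ is bounded, $r$ is bounded and positive, and Assumptions 2.1 and 3.2 hold. The endogenous spread is horizon-free and equals*
$$
\varphi(x)=\varphi_0+\frac{2\lambda c}{\|x-p\|}.
$$
*The fair spot spreads are given, with $\tau=T-t$, by*
$$
S(t,T)=e^{\varphi_0\tau}\left(\frac{2e^{\lambda\tau}-X^1_t+\|X_t-e^{\lambda\tau}p\|}{2-X^1_t+\|X_t-p\|}\right)^{c}.
$$
*Moreover, (3.4) holds at the exponential rate $\lambda$, uniformly on $D$.*

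*Proof.* Ergodicity is Lemma 4.2(a), and Assumption 3.2 is immediate. We have $\|\theta\|=(R+1)c\alpha w$. Hence $\theta$ and $r$ are bounded, and $r>0$ by the choice of $\varphi_0$. By (4.5), $a=\varphi_0+c\rho$.

Set $h(\tau,x)=\varphi_0\tau+cG(\tau,x)$. By (4.2),
$$
2\,\Theta h=-2(R+1)c^2\varsigma^2\,\nabla H^\top\nabla_xG=(R+1)c^2\varsigma^2\|\nabla_xG\|^2=(R+1)\,\Gamma(h),
$$
which is (3.1). Multiplying (4.3) by $c$ and using $\nu=Rc$ gives (3.2). Finally, $\|g^\top\nabla_xh\|\le2c\alpha$, so Proposition 3.3(ii) applies.

The formula for $S$ follows from (3.3) and $\operatorname{arsinh}z=\log(z+\sqrt{1+z^2})$. The last assertion holds because $\partial_\tau h(\tau,x)=\varphi(e^{-\lambda\tau}x)$ and $\varphi$ is Lipschitz. $\square$

Together with Theorem 3.4(i), this shows that, under Assumptions 2.1 and 3.2, two is the minimal number of factors for a non-constant horizon-free spread. In this complete market, fairly priced bonds are portfolios. The lower bound (2.8) then holds for all maturities simultaneously.

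**Remark 4.4** (Several risk aversions). The number four in Theorem 3.5 cannot be replaced by two. Given $R'>R$, add to the above market a third Brownian motion, which does not drive $X$, and a third asset, so that $\sigma=I_3$. For a large constant $C$, choose the third component of $\theta$ so that
$$
\|\theta\|^2=C+\frac{2RR'c\rho}{(R-1)(R'-R)},
$$
and define $r$ as in (4.5). For risk aversion $R$, the function $h$ above still solves (3.1)–(3.2). For $R'$, the function $a$ is constant, and $h=a\tau$ solves (3.1)–(3.2). By Proposition 3.3(ii), both spreads are horizon-free, although $\|\theta\|$ is not constant. We do not know whether four can be replaced by three.

### 4.3. The expectations hypothesis

For $k\in\mathbb R$, we say that bond prices satisfy the *expectations hypothesis of order $k$* if, for all $t\le T$,
$$
P(t,T)^k=E_t\Bigl[e^{-k\int_t^Tr_sds}\Bigr]\quad(k\ne0),\qquad -\log P(t,T)=E_t\Bigl[\int_t^Tr_s\,ds\Bigr]\quad(k=0).
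$$
The cases $k=1$, $k=-1$ and $k=0$ are the local, return-to-maturity and yield-to-maturity hypotheses of [CIR81]. The last one is also called the unbiased hypothesis. The idea of treating them as one class is taken from [FG98].

**Theorem 4.5.** *For every $k\in\mathbb R$ and $\lambda>0$, there is a model driven by a nondegenerate ergodic two-dimensional diffusion $X$ with the following properties.*

*(i) The short rate $r(X)$ is bounded, positive and non-constant, and the function $r$ is Lipschitz.*

*(ii) On every finite horizon, bonds are priced by an equivalent risk-neutral probability. The market price of risk is bounded if $k\ne0$, and satisfies $E\int_0^T\|\theta_t\|^2dt<\infty$ for all $T$ if $k=0$.*

*(iii) The expectations hypothesis of order $k$ holds, and the forward rates are*
$$
-\partial_T\log P(t,T)=r\bigl(e^{-\lambda(T-t)}X_t\bigr).
$$
*For $k=0$, they equal $E_t[r(X_T)]$.*

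*Proof.* If $k\neq0$, choose $c$ with $kc>0$, put $\nu=kc$, and take $\varsigma$ and $\alpha$ as in Lemma 4.2(a). If $k=0$, choose $c>0$, put $\nu=0$, and take $\varsigma$ as in Lemma 4.2(b). In both cases, $X$ is ergodic. With $r_0\ge2\lambda|c|$, define
$$
r=r_0+c\rho,\qquad \theta=(c-\nu)\,\varsigma\,\nabla H .
$$
Then (i) holds.

The drift $f-g\theta$ is that of (4.1) with $\nu$ replaced by $c$. If $k\neq0$, then $\theta$ is bounded and $\mathcal E(-\theta)$ is a martingale. If $k=0$, the martingale property follows from the martingale criterion and Lemma 4.2(b), applied with parameter $c$. In this case $\|\theta\|\le c\alpha u$, and (4.4) gives
$$
\mathcal L_0(u^2)=2\lambda u+\alpha^2w^2u^2\le(2\lambda+\alpha^2)u^2 .
$$
By localization, $E[u(X_t)^2]\le u(X_0)^2e^{(2\lambda+\alpha^2)t}$.

Let $\mathbb Q$ have density $\mathcal E(-\theta)_T$, and set $P(t,T)=E^{\mathbb Q}_t[\exp(-\int_t^Tr_sds)]$. Then (ii) holds, and $X$ has generator $\mathcal L_c$ under $\mathbb Q$.

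To prove (iii), consider the bounded process
$$
I_t=G(T-t,X_t)+\int_0^t\rho(X_s)\,ds,\qquad t\in[0,T].
$$
By (4.3) with parameter $c$ and Itô's formula, $e^{-cI}$ is a bounded $\mathbb Q$-martingale. Therefore
$$
P(t,T)=\exp\bigl(-r_0(T-t)-c\,G(T-t,X_t)\bigr),
$$
which gives the forward rates by the first equality in (4.3).

Now apply (4.3) with parameter $\nu=kc$. Under the real-world probability, $e^{-kcI}$ is a bounded martingale if $k\ne0$, and $I$ is a bounded martingale if $k=0$. These are exactly the identities required by the hypothesis of order $k$. For $k=0$, differentiation in $T$, justified by bounded convergence, gives the last assertion. $\square$

## 5. Conclusions

Under the assumptions of Theorem 2.3, the endogenous spread of [FPR23] puts the continuously compounded term rate for the investor's horizon at no less than $R$ times the risk-free yield. With nondegenerate spanned factors, a non-constant spread cannot be horizon-free in one-factor models, nor in affine and quadratic models with fading shocks. It can be horizon-free with two ergodic factors. The same factor dynamics show that the unbiased expectations hypothesis is compatible with absence of arbitrage, finitely many factors, positive rates and exponential mean reversion.

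Besides the question in Remark 4.4, we leave open whether the unbiased hypothesis can hold for a nondegenerate ergodic finite-dimensional diffusion with a non-constant short rate and a bounded market price of risk.

## References

[ADY97] L. Alili, D. Dufresne, and M. Yor. Sur l'identité de Bougerol pour les fonctionnelles exponentielles du mouvement brownien avec drift. In M. Yor, editor, *Exponential Functionals and Principal Values Related to Brownian Motion*, pages 3–14. Biblioteca de la Revista Matemática Iberoamericana, 1997.

[BMSS23] A. Backwell, A. Macrina, E. Schlögl, and D. Skovmand. Term rates, multicurve term structures and overnight rate benchmarks: a roll-over risk approach. *Frontiers of Mathematical Finance*, 2(3):340–384, 2023.

[CIR81] J.C. Cox, J.E. Ingersoll, and S.A. Ross. A re-examination of traditional hypotheses about the term structure of interest rates. *Journal of Finance*, 36(4):769–799, 1981.

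[FG98] M. Fisher and C. Gilles. Around and around: the expectations hypothesis. *Journal of Finance*, 53(1):365–383, 1998.

[FPR23] C. Fontana, S. Pavarana, and W.J. Runggaldier. A stochastic control perspective on term structure models with roll-over risk. arXiv:2304.04453, 2023.

[Kha12] R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, 2nd edition, 2012.

[McC93] J.H. McCulloch. A reexamination of traditional hypotheses about the term structure: a comment. *Journal of Finance*, 48(2):779–789, 1993.

[Nag03] H. Nagai. Optimal strategies for risk-sensitive portfolio optimization problems for general factor models. *SIAM Journal on Control and Optimization*, 41(6):1779–1800, 2003.

[Nut10] M. Nutz. The opportunity process for optimal consumption and investment with power utility. *Mathematics and Financial Economics*, 3:139–159, 2010.

[Vak12] S. Vakeroudis. Bougerol's identity in law and extensions. arXiv:1201.5823, 2012.
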